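# Multiple stopping with a refraction period requires exponentially many simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple stopping problems whose underlying process is arbitrary and is accessed through a simulator. With one exercise right, any fixed accuracy is known to be achievable using polynomially many simulations in the horizon $T$. We prove that no such guarantee holds for the standard model with volume caps and a refraction period. Suppose that the caps alternate between two and one, and that each exercise must be followed by one idle date. Then estimating the optimal value to within $1/100$, or acting with loss below $1/50$, requires $\exp(\Omega(T^{1/7}))$ simulated trajectories. With polynomially large caps and inverse-polynomial accuracy, the bound becomes $\exp(\Omega(T/\log T))$. This matches sparse sampling up to logarithmic factors in the exponent, and it also holds for the online knapsack problem. When the code of the simulator is given, approximating the value is PSPACE-hard.

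## 1 Introduction

Many sequential decision problems are driven by randomness that the decision maker cannot influence, such as prices, demands or arrivals. The history of this process may be high-dimensional, while the controlled part of the state is only a counter of remaining resources. Such problems are usually attacked by learning from simulated trajectories (e.g., [13, 15, 21, 22]). A basic question is whether a small controlled state keeps the required number of simulations small, whatever the law of the process.

Two known results mark the extremes. In a general Markov decision process, sparse sampling has a cost that is independent of the number of states but exponential in the horizon, and exponential dependence is unavoidable [11]. That lower bound hides a reward in an exponentially large tree of action sequences, so it needs a large controlled state. In optimal stopping, the controlled state is a single bit. Here Chen and Goldberg [8] showed that $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$ simulations give accuracy $\epsilon$ for every process with payoffs in $[0,1]$.

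This paper concerns multiple stopping, in which one holds $K$ exercise rights. Its general form, formulated by Bender, Schoenmakers and Zhang [4] as a model of swing options, has two constraints. A *volume cap* limits the number of rights used on each date, and a *refraction period* imposes a pause after each exercise. We ask whether the tractability of optimal stopping extends to this model, and prove that it does not.

**Related work and our contributions.** Simulation methods for multiple stopping go back to Meinshausen and Hambly [15]. Refraction periods were studied by Carmona and Touzi [5], volume caps by Bender [3], and their combination in [4]. These papers do not give distribution-free bounds on the cost of reaching a prescribed accuracy.

Existing distribution-free bounds are exponential in some parameter. Chen [7] extended the method of [8] to multiple stopping, with a cost that is polynomial when the number of rights is constant. Cetin, Chen and Goldberg [6] treat online packing and allocation problems with any number of rights. They obtain loss $\epsilon T$ at a cost of $(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ per decision. The multilevel method of Beck et al. [2] is polynomial in $1/\epsilon$, with a degree that grows with the effective horizon.

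In the other direction, Shapiro [19] gave evidence that multistage problems need exponentially many samples, based on an analysis of sample average approximation. PSPACE-hardness is known for variants of stochastic knapsack [9] and for online stochastic matching [16], both of which have exponentially many controlled states. We know of no earlier superpolynomial lower bound on the number of simulations needed for multiple stopping.

We prove such a bound for all algorithms, at constant accuracy, with the shortest nontrivial refraction period and caps of at most two. We also determine the exponent up to logarithmic factors when large caps are allowed.

Our starting point is a small algebraic game built from classical ideas: the sum-check protocol [14], secret sharing [17], and query lower bounds for low-degree oracles [1, 10]. The main step is to show that every game of this type can be played using only the number of unused rights as memory.

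Section 2 describes the model, and Section 3 states the results. Section 4 contains the proofs, with several lemmas deferred to the appendices.

**Notation:** We write $[n]=\{0,1,\dots,n-1\}$, and $\mathrm{dist}(x,I)$ for the distance from $x$ to an interval $I$. The symbols $c$ and $T_0$ denote positive universal constants, which may differ between statements.

## 2 Background

### 2.1 Multiple stopping problems

A *contract* consists of a horizon $T$, a number of rights $K$, and positive integer caps $v_1,\dots,v_T$. A *process* is a sequence $(X_1,\dots,X_T)$ of finite-valued observations with an arbitrary joint law. Each observation $X_t$ includes a price $p_t\in[0,1]$.

On date $t$, a policy chooses a number $n_t$ of rights to exercise, using $X_1,\dots,X_t$ and its own randomness. It must satisfy

$$n_t\in\{0,1,\dots,v_t\},\qquad n_t\,n_{t+1}=0,\qquad \sum_{t=1}^T n_t\le K. \tag{1}$$

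The middle condition is the refraction constraint. The optimal value $V^*$ is the supremum of $\mathbb E\sum_t n_tp_t$ over all policies. The controlled state consists of the number of unused rights and one bit for refraction, so it takes at most $2(K+1)$ values.

Deleting an exercise made at price zero preserves both feasibility and reward. We therefore assume that policies never make such exercises.

We also consider the *online knapsack problem* [12]. There $X_t$ includes an item with an integer size and a value in $[0,1]$. Each item must be accepted whole or rejected on arrival, and the accepted sizes must sum to at most $K$.

### 2.2 Access through a simulator

We use the access model of [8]. The algorithm knows the contract, but not the law of the process. In one *call*, it submits any partial trajectory, possibly the empty one. It receives a complete trajectory drawn from the conditional law, or an error message if the submitted trajectory has probability zero.

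Calls may be adaptive, and computation is free. One call is at least as informative as a query to a one-step generative model, so our bounds apply to that model too. For reference, sparse sampling [11] estimates $V^*$ to accuracy $\epsilon$ using $(KT/\epsilon)^{O(T)}$ calls.

## 3 Lower bounds for multiple stopping

Section 3.1 explains the source of the difficulty in an idealized problem whose controlled state can be updated freely. Section 3.2 describes how a contract can imitate this problem, and Section 3.3 states the results.

### 3.1 A game with a freely updated register

A *register game* has $H$ stages, a size $n\ge 2$ and a finite alphabet $\Xi$. Its register starts at $z_0=0$. In stage $i$, the player first chooses an action $a_i\in[n]$. An independent uniform symbol $\xi_i\in\Xi$ is then revealed, and the register becomes

$$z_i=F_i(z_{i-1},a_i;\,\xi_1,\dots,\xi_i)\in[n].$$

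The final payoff is $R(z_H;\xi)\in\{0,1\}$, where $\xi=(\xi_1,\dots,\xi_H)$. We write $\mathrm{val}$ for the largest achievable probability of payoff one. We often suppress the dependence of $F_i$ and $R$ on the symbols.

In our hard games, each history of symbols carries a hidden label, and the register holds the player's claim about that label. A true claim can be kept true, whereas a false claim is likely to remain false. The value of the game thus reveals whether the initial claim is true. However, the simulator exposes only the labels of complete histories. Each label is secret-shared among its successors, so that two of their labels are needed to learn anything about it. The cost of learning the initial label therefore doubles with each stage.

### 3.2 Storing the register in the unused rights

The holder of a contract faces the same prices however many rights remain, and can only subtract from that number. Two devices overcome these restrictions.

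First, refraction and unequal caps together produce a *menu*. This is a block of dates on which the number of rights used must belong to a prescribed set, which need not be an interval. Second, a small chance that trading ends early produces a *corridor*, an interval in which the number of unused rights must lie. If exactly one entry of the menu leads into the corridor, then the move is forced, and it depends on the current number of rights. A short sequence of such moves computes an arbitrary update $F_i$.

### 3.3 Statements of the results

#### 3.3.1 Bounded caps and constant accuracy

Call a contract *alternating* if its caps are $2,1,2,1,\dots$.

**Theorem 1.** *For every $T\ge T_0$, there are an alternating contract with $K\le T$ rights and a finite family of processes with the following properties.*

*(a) For any estimator $\widehat V$ that makes at most $\exp(cT^{1/7})$ calls, some process in the family satisfies*
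$$\mathbb P\big[\,|\widehat V-V^*|\le \tfrac1{100}\,\big]\le \tfrac12 .$$

*(b) For any policy that makes at most $\exp(cT^{1/7})$ calls, before or during trading, some process in the family gives it expected reward at most $V^*-\tfrac1{50}$.*

The theorem makes no assumption on the form of the algorithm. It covers regression methods, dual martingale methods and reinforcement learning with any function class. Since the accuracy is a fixed constant, it excludes every bound of the form $f(\epsilon)\,T^{g(\epsilon)}$. All prices in the construction are multiples of $1/32$, so numerical precision plays no role.

#### 3.3.2 A known simulator

The difficulty persists when the law of the process is known. Suppose that fresh fair bits are revealed on each date, and that $p_t$ is computed by a given Boolean circuit from the bits revealed so far.

**Corollary 1.** *Given such circuits and an alternating contract, with $T$ and $K$ written in unary, it is PSPACE-hard to approximate $V^*$ to within $1/100$.*

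#### 3.3.3 Refining the dependence on the horizon

Larger caps let a single date move many rights, which leads to a nearly linear exponent.

**Theorem 2.** *For every $T\ge T_0$, there is a contract with $\max_t v_t\le K\le T^4$ for which the following holds. Any estimator that is within $T^{-10}$ of $V^*$ with probability greater than $1/2$, for every process, must make more than $\exp(cT/\log T)$ calls. The same holds for the online knapsack problem with $T$ items and capacity $K\le T^4$.*

In this regime, sparse sampling uses $\exp(O(T\log T))$ calls. The logarithm of the minimax number of calls is therefore $T$, up to logarithmic factors.

## 4 Proofs

### 4.1 Proof of Theorem 1

#### 4.1.1 High-level roadmap

We first exhibit register games whose values cannot be distinguished with fewer than $2^H$ queries. We then express an arbitrary register game through menus and corridors, and implement these by a price process. Lemma 4 shows that the value of the resulting contract is a known affine function of the value of the game.

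#### 4.1.2 A hard family of games

Let $q$ be a power of two with $4H+1\le q\le 8H+2$. Identify $[q]$ with the field $\mathbb F_q$, matching their zeros, and put $\Xi=\mathbb F_q\setminus\{0\}$.

A *labeling* $\phi$ assigns a field element to every word over $\Xi$ of length at most $H$, subject to one rule. For each word $w$ of length less than $H$, there is a slope $s(w)\in\mathbb F_q$ such that

$$\phi(w\zeta)=\phi(w)+s(w)\,\zeta\qquad\text{for all }\zeta\in\Xi. \tag{2}$$

The labelings form a vector space over $\mathbb F_q$. Let $\mathcal L_0$ and $\mathcal L_1$ be the sets of labelings that assign $0$ and $1$, respectively, to the empty word. Words of length $H$ are called *leaves*. Each labeling defines a register game of size $n=q$ by

$$F_i(z,a)=z+a\,\xi_i,\qquad R(z;\xi)=\mathbf 1\{z=\phi(\xi)\}. \tag{3}$$

Only $R$ depends on $\phi$.

**Lemma 1.** *(a) The game (3) has $\mathrm{val}=1$ if $\phi\in\mathcal L_0$, and $\mathrm{val}\le 1/4$ if $\phi\in\mathcal L_1$.*

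*(b) Consider a randomized procedure that adaptively queries $\phi$ at fewer than $2^H$ leaves. Its output has the same distribution whether $\phi$ is uniform on $\mathcal L_0$ or uniform on $\mathcal L_1$.*

See Appendix A.1 for the proof.

#### 4.1.3 Menus and corridors

Now fix an arbitrary register game. We describe a program that acts on an integer counter, initially zero. Each round has a menu of integer shifts and a corridor. A move adds one shift from the menu to the counter, and it is *valid* if the result lies in the corridor.

Put $W=n^3+1$, and let $y_j=n+jn^2$ for $j\in[n]$. Stage $i$ of the game becomes the following $n+2$ rounds.

1. *Spreading rounds.* For $j=0,\dots,n-1$ in order, there is a round with menu $\{0,\;y_j-j\}$ and corridor $[j+1,\,y_j]$.
2. *Choice round.* The menu is $\{an: a\in[n]\}$, and the corridor is $[0,W-1]$.
3. *Transition round.* The symbol $\xi_i$ is revealed. The menu is $\{F_i(z,a)-y_z-an:\ z,a\in[n]\}$, and the corridor is $[0,n-1]$.

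After stage $H$ comes one *final round*, with menu $\{-z:z\in[n]\}$ and corridor $\{0\}$. In this round the shift $-z$ carries the *prize* $R(z)$. Shifts in all other rounds carry prize zero.

There are $L=H(n+2)+1$ rounds in total. Every shift has absolute value less than $W$. The corridors are deterministic and lie in $[0,W-1]$.

**Lemma 2.** *Suppose that all earlier moves were valid. Then every move is valid in a choice round, and exactly one move is valid in any other round. If the choice rounds use the shifts $a_1n,\dots,a_Hn$, then the prize collected equals the payoff of the register game under the actions $a_1,\dots,a_H$.*

See Appendix A.2 for the proof.

#### 4.1.4 Implementing a menu

Fix $m\ge1$ and a function $\psi:\{0,\dots,m\}\to[0,1/8]$ with $\psi(0)=0$. A *$\psi$-block* consists of $m$ consecutive pairs of dates. In pair $j$:

- the first date has cap $2$ and price $\frac12\big(\frac98+\psi(j)-\psi(j-1)\big)$, which lies in $[\frac12,\frac58]$;
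- the second date has cap $1$ and price $1$.

For $j\in\{0,\dots,m\}$, *pattern $j$* exercises two rights on the first date of each of the first $j$ pairs, and one right on the second date of each later pair. The *surplus* of any exercise sequence on the block is $\sum_t n_t(p_t-\frac18)$.

**Lemma 3.** *Pattern $j$ obeys the caps and the refraction constraint, uses $m+j$ rights, and has surplus $\frac{7m}{8}+\psi(j)$. Any sequence that obeys these constraints and is not a pattern has surplus at most $\frac{7m}{8}$.*

See Appendix A.3 for the proof.

#### 4.1.5 The price process

Let $U$ be the power of two in $[2L,4L)$, and set

$$m=2UW,\qquad K=2mL.$$

One unit of the counter will correspond to $U$ rights. The process has three ingredients.

**Blocks.** Round $\ell$ is represented by a $\psi_\ell$-block, followed by two dates with price zero. For each shift $d$ in the menu of the round, we set

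$$\psi_\ell\big(U(W+d)\big)=\frac{1+\mathrm{prize}(d)}{16},$$

and we set $\psi_\ell=0$ elsewhere. Since $|d|<W$, these arguments lie strictly between $0$ and $m$. The symbol $\xi_i$ is revealed on the first date of the transition block of stage $i$.

We say that a block is played *legally, with shift $d$,* if $d$ is in its menu and pattern $U(W+d)$ is used. Put $\sigma=\frac{7m}{8}+\frac1{16}$. By Lemma 3:

- legal play uses $3UW+Ud$ rights and has surplus $\sigma+\frac1{16}\mathrm{prize}(d)$;
- any other play has surplus at most $\sigma-\frac1{16}$.

**Audits.** After each block $\ell<L$, an independent coin is revealed, and it triggers an *audit* with probability $1/U$. Let $J$ be the index of the block followed by the first audit, with $J=L$ if there is none. All prices in blocks $J+1,\dots,L$ are replaced by zero. Since $U\ge2L$, we have

$$\omega:=\mathbb P[J=L]\ge\frac12,\qquad\text{and}\qquad \mathbb P[J=\ell]\ge\frac1{2U}\quad\text{for all }\ell\le L. \tag{4}$$

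**Settlement.** The last $2K$ dates form the settlement. Let $[\alpha,\beta]$ be the corridor of round $J$, and define

$$\theta_J^-=K-3UWJ-U\beta,\qquad \theta_J^+=K-3UWJ-U\alpha.$$

Since $K=4UWL$ and $0\le\alpha\le\beta<W$, we have $0\le\theta_J^-\le\theta_J^+\le K$. Among the $K$ settlement dates with cap one, the first $\theta_J^-$ have price $\frac14$, and the next $\theta_J^+-\theta_J^-$ have price $\frac18$. All other settlement prices are zero.

No two dates with cap one are adjacent. A holder who enters the settlement with $x$ rights can therefore earn exactly

$$\tfrac18\min\{x,\theta_J^-\}+\tfrac18\min\{x,\theta_J^+\}=\tfrac18\Big(x+\theta_J^--\mathrm{dist}\big(x,[\theta_J^-,\theta_J^+]\big)\Big), \tag{5}$$

and no more.

The resulting contract is alternating. Its horizon is $L(2m+2)+2K=O(H^2n^5)$. Define

$$B_J=J\sigma+\tfrac18(K+\theta_J^-),\qquad C=\mathbb E[B_J].$$

Both $C$ and $\omega$ depend only on $H$ and $n$.

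Every policy *induces* a strategy for the register game. To obtain it, run the policy on the trajectory with no audit. If the choice block of stage $i$ is played legally with shift $an$, take $a_i=a$, and otherwise take $a_i=0$. This is a valid strategy, because the choice block ends before $\xi_i$ is revealed.

**Lemma 4.** *If the strategy induced by a policy wins with probability $\pi$, then the expected reward of the policy is at most $C+\omega\pi/16$. Moreover,*

$$V^*=C+\frac{\omega}{16}\,\mathrm{val}. \tag{6}$$

*Proof.* Let $x$ be the number of rights left at the settlement. The reward earned in the blocks equals their total surplus plus $(K-x)/8$. Adding (5) gives

$$\text{reward}\;\le\; B_J+\sum_{\ell\le J}\big(\text{surplus}_\ell-\sigma\big)-\tfrac18\,\mathrm{dist}\big(x,[\theta_J^-,\theta_J^+]\big), \tag{7}$$

with equality if the settlement is played optimally. The terms in the sum are at most zero for $\ell<L$, and at most $\frac1{16}$ for $\ell=L$.

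If blocks $1,\dots,J$ are played legally and their shifts sum to $k$, then $x=K-3UWJ-Uk$. In that case, the distance in (7) is $U$ times the distance from $k$ to the corridor of round $J$.

For the upper bound, fix the symbols $\xi$ and the internal randomness of the policy. On the event $\{J\ge\ell\}$, the policy plays blocks $1,\dots,\ell$ exactly as it does when there is no audit. We classify this unaudited play and average (7) over $J$.

*Case 1: every block is legal and every move is valid.* The distance term always vanishes. By Lemma 2, the prize equals the payoff $R$ of the induced strategy. The average is therefore at most $C+\omega R/16$.

*Case 2: some block is illegal.* For $J<L$, the right side of (7) is at most $B_J$. For $J=L$, the illegal block contributes at most $-\frac1{16}$, which cancels any prize. The average is therefore at most $C$.

*Case 3: every block is legal, but the move in some round $\ell$ is invalid.* On the event $\{J=\ell\}$, the distance is at least $U$. By (4), the average is at most
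$$C+\frac{\omega}{16}-\frac1{2U}\cdot\frac U8\le C.$$

In all three cases the average is at most $C+\omega R/16$. Taking expectations proves the first claim, and shows that $V^*\le C+\omega\,\mathrm{val}/16$.

For the reverse inequality, follow an optimal strategy of the game in the choice blocks, make the unique valid move in every other block, and play the settlement optimally. Each block uses at most $2m$ rights, so this policy is feasible. It attains equality in (7) with distance zero, and hence earns $C+\omega\,\mathrm{val}/16$. ∎

#### 4.1.6 Putting together the pieces

Apply the construction to the games (3), for all $\phi\in\mathcal L_0\cup\mathcal L_1$. Since $n\le 10H$, the horizon is $O(H^7)$. Given $T\ge T_0$, we may thus take $H=\Omega(T^{1/7})$ and append dates with price zero. Choose $c$ so that $\exp(cT^{1/7})\le 2^H-2$.

The symbols and the audit coins have a known law. A trajectory depends on $\phi$ only through the prices in block $L$, which are determined by the single leaf label $\phi(\xi)$. To answer a call, we complete the symbols and coins at random, query that leaf, and compute the prices. The same query decides whether the submitted trajectory has probability zero. Each call can therefore be answered with at most one leaf query.

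By Lemma 1(a) and equation (6),

$$V^*=C+\frac\omega{16}\ \ \text{on }\mathcal L_0,\qquad V^*\le C+\frac{\omega}{64}\ \ \text{on }\mathcal L_1. \tag{8}$$

These two levels differ by $\frac{3\omega}{64}\ge\frac3{128}>\frac1{50}$.

**Proof of part (a).** Let $E$ be the event $\{\widehat V\ge C+\frac\omega{16}-\frac1{100}\}$. By (8), an accurate estimate implies $E$ when $\phi\in\mathcal L_0$, and implies the complement of $E$ when $\phi\in\mathcal L_1$. By Lemma 1(b), the event $E$ has the same probability under the two uniform priors. The two average success probabilities thus sum to at most one, so the success probability is at most $\frac12$ for some $\phi$.

**Proof of part (b).** For fixed $\phi$, the simulator's random choices are independent of the real trajectory. They can be treated as internal randomness of the policy, so Lemma 4 applies.

Consider the following procedure. It draws $\xi$ and runs the policy through block $L-1$ with no audit, answering its calls by leaf queries. It then computes $z_H$ from the induced actions, queries $\phi(\xi)$, and reports whether $z_H=\phi(\xi)$. It makes fewer than $2^H$ leaf queries.

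By Lemma 1(a), the procedure reports a win with probability at most $\frac14$ for every $\phi\in\mathcal L_1$. By Lemma 1(b), the same bound holds on average over $\mathcal L_0$, and hence for some $\phi\in\mathcal L_0$. For that labeling, Lemma 4 and (8) bound the expected reward by $C+\frac\omega{64}\le V^*-\frac1{50}$. ∎

### 4.2 Proof of Corollary 1

We express the interactive proof for PSPACE of Shamir [18], in the form given by Shen [20], as a register game of polynomial size.

Start from a quantified CNF formula, whose truth is PSPACE-hard to decide. We may assume that every variable occurs at most three times. To arrange this, replace the occurrences of each variable $x$ by new innermost existential variables $x^1,\dots,x^k$, and add the implications $x\to x^1\to\dots\to x^k\to x$.

Arithmetize the CNF in the usual way, as a product over its clauses. This gives a polynomial of degree at most three in each variable. For a variable $x$, consider the three operations

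$$P\mapsto P|_{x=0}\,P|_{x=1},\qquad P\mapsto 1-(1-P|_{x=0})(1-P|_{x=1}),\qquad P\mapsto(1-x)P|_{x=0}+xP|_{x=1}.$$

The first two eliminate a universal and an existential quantifier. The third linearizes in $x$, without changing the values at Boolean points. Eliminate the quantifiers from the inside out, linearizing all variables before each elimination.

Listing the resulting polynomials in reverse order gives a sequence $P_0,\dots,P_H$ of polynomial length. Here $P_H$ is the arithmetized CNF, the constant $P_0$ is the truth value, and $P_{i-1}$ arises from $P_i$ by one operation. Every $P_i$ has degree at most three in each variable.

Let $q$ be the power of two in $[12H,24H)$, and put $\Xi=\mathbb F_q$. The game uses an assignment $r$ of field elements to the variables, initially zero. Before stage $i$, the register holds either a claimed value of $P_{i-1}(r)$ or an absorbing symbol "reject". The initial claim is $1$.

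Let $x$ be the variable of the operation that maps $P_i$ to $P_{i-1}$. The action in stage $i$ is a univariate polynomial $a$ of degree at most three. We evaluate the operation at $r$, with $a(0)$ and $a(1)$ in place of $P_i|_{x=0}$ and $P_i|_{x=1}$. If the result differs from the claim, the register becomes "reject", and otherwise it becomes $a(\xi_i)$. In either case, the coordinate $r_x$ is set to $\xi_i$. The player wins if the last claim equals $P_H(r)$.

The assignment $r$ is a function of the symbols, so it need not be stored in the register. After relabeling and padding the register values, we obtain a register game of size $n=q^4$. Its maps $F_i$ and $R$ are computable in polynomial time.

If the formula is true, then sending the restriction of $P_i$ to the variable $x$ at $r$ always wins. If a claim is false, then any action that avoids rejection differs from this restriction, and so agrees with it at $\xi_i$ with probability at most $3/q$. A false formula therefore gives $\mathrm{val}\le 3H/q\le\frac14$.

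Now apply Section 4.1.5. Since $q$ and $U$ are powers of two, the symbols and audit coins can be generated from fair bits. The price circuits and the numbers $C$ and $\omega$ can be computed in polynomial time. By (6), an approximation of $V^*$ to within $\frac1{100}$ decides the formula. ∎

### 4.3 Proof of Theorem 2

#### 4.3.1 A shorter program

We replace the program of Section 4.1.3 by one with $O(\log n)$ moves per stage. Its counter $k$ starts at zero. An *offer* of size $d$ lets the player add either $0$ or $d$ to $k$. A *test* is a Boolean function of $k$ and of the symbols revealed so far.

Take a register game with $n=2^b$, and put $B=2n$. In odd stages let $(u,u')=(1,B)$, and in even stages let $(u,u')=(B,1)$. The program keeps a deterministic offset $o$, initially zero. Stage $i$ proceeds as follows, with $j$ ranging over $[b]$.

1. Make offers of sizes $2^jB^2$.
2. Reveal $\xi_i$, and make offers of sizes $2^ju'$.
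3. Test whether $k-o=zu+F_i(z,a)\,u'+aB^2$ for some $z,a\in[n]$.
4. Make offers of sizes $2^ju$ and $2^jB^2$, and increase $o$ by $(n-1)(u+B^2)$.
5. Test whether $k-o=z'u'$ for some $z'\in[n]$.

After stage $H$, one more test asks whether $k-o=z'u'$ for some $z'\in[n]$ with $R(z')=1$. There are now $L=2H+1$ tests and $4bH$ offers. The total size $S$ of the offers is at most $11Hn^3$.

**Lemma 5.** *The largest achievable expected number of tests passed is $L-1+\mathrm{val}$.*

See Appendix B.1 for the proof.

In both embeddings below, an index $J$ is drawn uniformly from $\{1,\dots,L\}$, independently of the symbols. When test $\ell$ is reached, the process reveals whether $J=\ell$. If so, all later offers have price or value zero, and only a settlement remains. As before, play up to test $\ell$ is the same for all $J\ge\ell$. By Lemma 5, the largest achievable probability of passing test $J$ is

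$$\rho=\frac{L-1+\mathrm{val}}{L}. \tag{9}$$

#### 4.3.2 The knapsack problem

Let $K=S+1$. An offer of size $d$ becomes an item of size $d$ and value $d/(2K)$. Items of value zero may be assumed to be rejected, so the capacity left for the settlement is $x=K-k\ge1$.

For $x\geq 1$, let $h(x)\in\{0,1\}$ be the outcome of test $J$ at counter value $K-x$, and put $h(0)=0$. The settlement is one item. Its size $\theta$ is uniform on $\{1,\dots,K\}$, and its value is $\frac12\big(1+h(\theta)-h(\theta-1)\big)\in[0,1]$.

This item is accepted whenever it fits. By telescoping, its expected contribution is $(x+h(x))/(2K)$. The earlier items contribute $(K-x)/(2K)$, and therefore

$$V^*=\frac12+\frac{\rho}{2K}. \tag{10}$$

#### 4.3.3 The multiple stopping problem

Let $K=2S+2$, $\lambda=1/(2K)$ and $\eta=1/(4K(K-1))$. An offer of size $d$ becomes three dates, with caps $d,2d,1$ and prices $\lambda+\frac12,\ \lambda+\frac14,\ 0$.

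Call the play of this offer legal if it exercises one of the first two dates in full. Legal play uses $d$ or $2d$ rights, which we read as adding $0$ or $d$ to the counter. We now measure surplus by $\sum_t n_t(p_t-\lambda)$. Legal play has surplus $d/2$, and any other play has surplus at most $d/2-\frac14$. At least two rights always remain for the settlement.

**Lemma 6.** *There is a fixed sequence of $O(\log K)$ caps, each at most $K$, with the following property. For every $h:\{1,\dots,K\}\to\{0,1\}$ with $h(K)=0$, there is a random price sequence, revealed on its first date, whose optimal expected reward with $x\in\{1,\dots,K\}$ rights is $\lambda x+\frac14+\eta\,h(x)$.*

See Appendix B.2 for the proof.

Let $S_J\ge1$ be the total size of the offers made before test $J$. Legal play leaves $x=K-S_J-k$ rights. We use the settlement of Lemma 6, where $h(x)$ is the outcome of test $J$ at counter value $K-S_J-x$. Negative counter values fail every test, so $h(K)=0$.

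Conditionally on the history before the settlement, legal play has optimal expected total reward
$$\tfrac12 S_J+\lambda K+\tfrac14+\eta\,h(x).$$
An illegal play loses at least $\frac14$ of surplus and gains at most $\eta\le\frac14$ in the last term. Replacing it, together with all later play, by arbitrary legal play therefore cannot reduce the reward. It follows that

$$V^*=\tfrac12\,\mathbb E[S_J]+\tfrac34+\eta\,\rho. \tag{11}$$

#### 4.3.4 Putting together the pieces

Apply these embeddings to the games (3). The horizon is $O(H\log H)$, so we may take $H=\Theta(T/\log T)$ and pad with worthless dates or items. For $T\ge T_0$, we then have $K=O(H^4)\le T^4$ and $L\le T$.

By Lemma 1(a) and equations (9)–(11), every value on $\mathcal L_0$ exceeds every value on $\mathcal L_1$ by at least
$$\frac{3}{16K^2L}>2T^{-10}.$$
A trajectory again depends on $\phi$ through at most one leaf label. The argument for Theorem 1(a) shows that an estimator making fewer than $2^H$ calls succeeds with probability at most $\frac12$ on some process. ∎

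## 5 Discussion

We have shown that the distribution-free tractability of optimal stopping does not extend to multiple stopping with volume caps and refraction. The number of unused rights can serve as the memory of an interactive proof. A controlled state space of linear size therefore gives no protection against exponential simulation cost.

Our multiple stopping constructions use refraction and unequal caps together, since their interaction is what creates menus with gaps. They give no lower bound for contracts with only one of these features. The errors in Theorem 1 are additive while the value is of order $T$, so the theorem does not rule out efficient algorithms with loss $\epsilon T$ for fixed $\epsilon$, such as those of [6]. Finally, we have not optimized the exponent $1/7$, and the correct exponent for bounded caps remains to be determined.

## Appendix A. Auxiliary lemmas for Theorem 1

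### A.1 Proof of Lemma 1

**Part (a).** Put $e_i=z_i-\phi(\xi_1\cdots\xi_i)$. By (2) and (3),
$$e_i=e_{i-1}+\big(a_i-s(\xi_1\cdots\xi_{i-1})\big)\,\xi_i .$$
If $\phi\in\mathcal L_0$, then $e_0=0$. Playing the true slope at each stage keeps $e_i=0$, so $\mathrm{val}=1$.

If $\phi\in\mathcal L_1$, then $e_0\neq0$. Whenever $e_{i-1}\ne0$, at most one value of $\xi_i$ gives $e_i=0$, whatever the action. A union bound gives $\mathrm{val}\le H/(q-1)\le\frac14$.

**Part (b).** We first claim that, for any set $Q$ of fewer than $2^H$ leaves, some labeling $\chi_Q\in\mathcal L_1$ vanishes on $Q$. We keep $q$ fixed and use induction on the depth $H$. For depth zero, the set $Q$ is empty and the claim is trivial.

For the inductive step, let $Q_\zeta=\{w:\zeta w\in Q\}$ for each $\zeta\in\Xi$. At most one symbol satisfies $|Q_\zeta|\ge2^{H-1}$. Call it $\zeta^*$, choosing $\zeta^*$ arbitrarily if there is none. For each $\zeta\ne\zeta^*$, the induction hypothesis gives a labeling $\chi_\zeta$ of depth $H-1$ that equals one at the empty word and vanishes on $Q_\zeta$. Define $\chi_Q$ to be one at the empty word, and set
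$$\chi_Q(\zeta^*w)=0,\qquad \chi_Q(\zeta w)=\big(1-\zeta/\zeta^*\big)\,\chi_\zeta(w)\quad\text{for }\zeta\ne\zeta^*.$$
Rule (2) holds at the empty word with slope $-1/\zeta^*$, and it holds elsewhere by linearity. This labeling vanishes on $Q$, which proves the claim.

Now fix the randomness of the procedure and any possible transcript, with query set $Q$. The procedure produces this transcript exactly when $\phi$ takes the recorded values on $Q$. The map $\phi\mapsto\phi+\chi_Q$ is a bijection from $\mathcal L_0$ to $\mathcal L_1$ that preserves those values. The transcript therefore has the same probability under both priors. ∎

### A.2 Proof of Lemma 2

Suppose that the counter equals $z\in[n]$ at the start of stage $i$.

**Spreading rounds.** We show by induction that, just before spreading round $j$, the counter is $y_z$ if $z<j$ and is $z$ otherwise.

If $z=j$, then the zero shift leaves the counter below the corridor, while the other shift moves it to $y_j$. If $z\ne j$, then the counter already lies in $[j+1,y_j]$. Indeed, either $j<z<n\le y_j$, or $j<n\le y_z<y_j$. The zero shift is then valid, and the other shift leads to at least $y_j+1$.

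Thus every spreading move is forced, and the counter ends at $y_z$.

**Choice round.** The shift $an$ leads to $y_z+an\le n^3=W-1$. Every move is therefore valid.

**Transition round.** The shift indexed by $(z',a')$ leads to
$$F_i(z',a')+n\big((z-z')n+(a-a')\big).$$
Since $F_i(z',a')\in[n]$, this number lies in $[0,n-1]$ exactly when $(z',a')=(z,a)$. The unique valid move therefore sets the counter to $F_i(z,a)$.

By induction on $i$, the counter equals $z_H$ before the final round. The only valid shift there is $-z_H$, and its prize is $R(z_H)$. ∎

### A.3 Proof of Lemma 3

Write $\Delta_j=\psi(j)-\psi(j-1)$. By refraction, at most one date of each pair is used. Each pair $j$ is thus of one of three types:

- *early*, with two rights used on its first date and surplus $\frac78+\Delta_j$;
- *late*, with one right used on its second date and surplus $\frac78$;
- *defective*, with one right used on its first date or no rights used, and surplus at most $\frac12\big(\frac78+\frac18\big)=\frac12$.

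Pattern $j$ consists of $j$ early pairs followed by $m-j$ late pairs. It uses no two adjacent dates and consumes $m+j$ rights. Its surplus telescopes to $\frac{7m}8+\psi(j)$.

Now take any feasible sequence, and let $D$ be its number of defective pairs. Refraction forbids an early pair immediately after a late one. Hence each maximal run of early pairs either starts the block or follows a defective pair. If $D=0$, the sequence is therefore a pattern.

If $D\ge1$, there are at most $D+1$ runs of early pairs. Over each run, the sum of the $\Delta_j$ telescopes to at most $\frac18$. The surplus is then at most
$$\frac78(m-D)+\frac D2+\frac{D+1}8=\frac{7m}8-\frac{2D-1}{8}\le\frac{7m}8. \qquad\blacksquare$$

## Appendix B. Auxiliary lemmas for Theorem 2

### B.1 Proof of Lemma 5

Suppose that $k-o=zu$ at the start of stage $i$, with $z\in[n]$. This holds in the first stage with $z=0$.

Step 1 adds $aB^2$ for any chosen $a\in[n]$, before $\xi_i$ is revealed. Step 2 adds $z'u'$ for any chosen $z'\in[n]$. Base-$B$ expansions are unique, so the test in step 3 passes exactly when $z'=F_i(z,a)$.

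Step 4 adds $eu+e'B^2$ for any chosen $e,e'\in[n]$. Relative to the old offset, the three digits of the counter are then $z+e$, $z'$ and $a+e'$. Each is less than $B$, so there are no carries. The test in step 5 thus passes exactly when $e=n-1-z$ and $e'=n-1-a$. In that case $k-o=z'u'$ for the new offset, which is the starting condition of the next stage.

Consequently, the player can pass the first $L-1$ tests while following any strategy of the register game. Whenever all these tests pass, the outcome of the last test is the payoff of the game under the actions chosen in step 1. Whenever one of them fails, at most $L-1$ tests pass in total. The optimal expected count is therefore $L-1+\mathrm{val}$. ∎

### B.2 Proof of Lemma 6

The settlement begins with two adjacent dates, with caps $1$ and $K$. For each power of two $2^j\le K$, it then has an idle date, with cap one and price zero, followed by a date with cap $2^j$. We use two kinds of price sequence, in which all unspecified prices are zero.

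- For $y\in\{0,\dots,K\}$, give the first two dates the prices $y/K$ and $1/K$. Only one of them can be used, so $x$ rights are worth $\max\{x,y\}/K$.
- For $\theta\in\{1,\dots,K-1\}$, give price $1/K$ to those later dates whose caps $2^j$ appear in the binary expansion of $\theta$. These dates are not adjacent, so $x$ rights are worth $\min\{x,\theta\}/K$.

Draw $\theta$ uniformly from $\{1,\dots,K-1\}$. With probability $\frac14$ each, use the first kind with $y=\theta-h(\theta)$ or with $y=\theta+h(\theta)$. With probability $\frac12$, use the second kind. For integer $x$,
$$\max\{x,\theta-h(\theta)\}+\max\{x,\theta+h(\theta)\}=2\max\{x,\theta\}+h(\theta)\,\mathbf 1\{x=\theta\}.$$
Given $\theta$, the expected worth of $x$ rights is therefore
$$\frac{x+\theta}{2K}+\frac{h(\theta)\,\mathbf 1\{x=\theta\}}{4K}.$$
Averaging over $\theta$, and using $\mathbb E[\theta]=K/2$ and $h(K)=0$, gives $\lambda x+\frac14+\eta\,h(x)$. ∎
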